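\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pf}{\par\noindent\textit{Proof.} }
\newcommand{\epf}{\hfill$\Box$\par\medskip}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\osc}{osc}

\title{\bf The Index Policy for G-AIMD Dynamics: Exact Optimality\\ for Many Identical Users and the Effect of Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Congestion control and power sharing lead to the impulsive control of $N$ users with Generalized Additive Increase Multiplicative Decrease (G-AIMD) dynamics under a hard capacity constraint. We analyse the Whittle-type index policy of Avrachenkov, Piunovskiy and Zhang for the time average $\alpha$-fairness criterion and a growth exponent $\gamma\in[0,1)$. For identical users, the policy is globally stable. It is also exactly optimal, from every initial state, once $N$ exceeds a bound that depends only on $\alpha$, $\gamma$ and the decrease factor. If $\gamma=0$ or $\alpha\ge2-\gamma$, this holds for every $N$. For AIMD users ($\gamma=0$) in a bounded number of classes, with parameters in a compact set, the policy is asymptotically optimal from every initial state. Without a bound on the number of classes, it can lose an amount of order $N$ from an open set of initial states.
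\end{abstract}

\section{Introduction}

Additive Increase Multiplicative Decrease (AIMD) is the classical rule by which TCP connections share a link, and it is also used to share electric power \cite{book}. In its generalized form, G-AIMD, a rate $x$ grows at speed $ax^\gamma$ and is multiplied by $b<1$ when a control signal arrives. A controller that sees all the rates can choose when to signal and whom. It seeks to maximize the time average of the $\alpha$-fairness function \cite{MW} without ever exceeding the capacity.

Avrachenkov, Piunovskiy and Zhang \cite{APZ} solved this problem with the capacity imposed only on average. From the solution they derived an index policy, in the spirit of Whittle \cite{W}, for the hard constraint. For identical users they proved its asymptotic optimality as $N\to\infty$: from every initial state if $\gamma=0$, and from states near the steady state if $0<\gamma<1$ \cite[Theorems 3 and 4]{APZ}. They asked whether the nonlinear dynamics is globally stable, and whether asymptotic optimality extends to non-homogeneous users.

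The rule that reduces the largest rate had been studied for AIMD by Altman, El Azouzi, Ros and Tuffin \cite{AERT}. They found that the total throughput of two identical users does not depend on which of them is signalled at congestion. Altman, Barman, Tuffin and Vojnovi\'c \cite{ABTV} extended this to $N$ users. The general theorems on asymptotic optimality of the Whittle index \cite{WW,V}, surveyed in \cite{NM}, assume a global attractor for the fluid model. They concern finite-state Markov models with a constraint on the actions, so they do not cover the present problem.

Our contributions are as follows. Sections~\ref{s:model} and~\ref{s:cyc} set out the model and three lemmas. In Section~\ref{s:hom} we consider identical users. We prove global stability for all $\gamma\in[0,1)$, and then replace asymptotic optimality by exact optimality: no policy that obeys the hard constraint does better than the index policy. This is proved for all sufficiently large $N$, and for every $N$ if $\gamma=0$ or $\alpha\ge2-\gamma$. In Section~\ref{s:het} we turn to non-homogeneous users. For AIMD with a bounded number of classes and parameters in a compact set, we prove asymptotic optimality with no attractor assumption. We then show, for each $\gamma\in[0,1)$, that asymptotic optimality can fail when the $N$ users have distinct growth coefficients, however narrow their range. Section~\ref{s:conc} lists what remains open.

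\section{Model and problem formulation}\label{s:model}

Fix $\gamma\in[0,1)$, $\alpha>0$ and $c>0$. The rate $x_k>0$ of user $k=1,\dots,N$ obeys $\dot x_k=a_kx_k^\gamma$, where $a_k>0$. An impulse, which we call a \emph{cut}, gives $x_k(t+0)=b_kx_k(t)$, where $b_k\in(0,1)$. Thus $x_k(t)$ is the value before the cut. A policy is a list of cuts, finite on each bounded time interval; simultaneous cuts are allowed. Let ${\cal U}_H$ be the set of policies for which the \emph{load} satisfies
\begin{equation}\label{hard}
X(t):=\sum_{k=1}^Nx_k(t)\le cN,\qquad t\ge0.
\end{equation}
Initial states are always assumed to satisfy (\ref{hard}). Put $U(x)=\int_1^xy^{-\alpha}dy$. For $\alpha\ne1$ this differs by a constant from the function $x^{1-\alpha}/(1-\alpha)$ used in \cite{APZ}. The objective is
\[
J(u)=\sum_{k=1}^NJ_k(u),\qquad J_k(u)=\liminf_{T\to\infty}\frac1T\int_0^TU(x_k(t))\,dt .
\]
Our upper bounds hold for the larger quantity $\bar J(u)=\limsup_T\frac1T\int_0^T\sum_kU(x_k)\,dt$. By Fatou's lemma, they therefore also cover randomized policies that satisfy (\ref{hard}) almost surely.

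Let $R_k$ be a random variable with density proportional to $r^{-\gamma}$ on $[b_k,1]$, and set
\[
m_k=ER_k,\qquad \nu_k=ER_k^{1-\alpha},\qquad \theta_k=(\nu_k/m_k)^{1/\alpha}.
\]
A user who is cut whenever its rate reaches a threshold $\xi$ has average rate $m_k\xi$ and average utility
\[
W_k(\xi)=EU(\xi R_k)=\nu_kU(\xi)+W_k(1).
\]
Define
\[
M^*=\frac{cN}{\sum_km_k\theta_k},\qquad J^*=\sum_kW_k(\theta_kM^*).
\]
For $\alpha\notin\{1,2-\gamma\}$, Theorem~1 of \cite{APZ} says that the thresholds $\theta_kM^*$ are optimal when (\ref{hard}) is imposed only on time average. The corresponding index of user $k$ is $(\theta_k/x_k)^\alpha$.

\begin{defi}
A congestion instant is a time at which $X(t)=cN$. The following policies make one cut at each congestion instant and no other cuts.
\begin{itemize}
\item[(a)] The index policy $u_{ind}$ cuts a user with the largest $x_k/\theta_k$. Ties are broken arbitrarily.
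\item[(b)] The cyclic policy cuts the users in the order $1,\dots,N,1,\dots$. One pass through the users is a round.
\end{itemize}
\end{defi}

Under $u_{ind}$ each cut removes at least a fixed amount of load, and the load grows at a bounded rate, so cuts do not accumulate. As in \cite{APZ}, asymptotic optimality means $J^*-J(u_{ind})=o(N)$.

We shall often use the coordinates
\[
p=\frac1{1-\gamma},\qquad z_k=\frac{p\,x_k^{1/p}}{a_k},\qquad \beta_k=b_k^{1/p}.
\]
Then $x_k=(a_kz_k/p)^p$ and $\dot z_k=1$, and a cut multiplies $z_k$ by $\beta_k$. We drop the subscript from any parameter that is common to all users.

\section{The relaxed bound and cyclic control}\label{s:cyc}

Suppose user $k$ is cut at the rates $\xi_1,\xi_2,\dots$ during $[0,T)$. For continuous $g$, the substitution $dt=dx/(a_kx^\gamma)$ gives
\begin{equation}\label{acc}
\int_0^Tg(x_k)\,dt=\sum_j\tau_k(\xi_j)\,Eg(\xi_jR_k)+\int_{x_k(0)}^{x_k(T)}\frac{g(y)\,dy}{a_ky^\gamma},
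\qquad \tau_k(\xi):=\int_{b_k\xi}^{\xi}\frac{dy}{a_ky^\gamma}.
\end{equation}
Under (\ref{hard}), the boundary term is bounded in $T$ for $g=1$ and for $g(x)=x$. The next lemma deals with $g=U$.

\begin{lemma}\label{l:hor}
Let $u\in{\cal U}_H$.
\begin{itemize}
\item[(a)] If $\bar J(u)>J_0$, there are $\eta>0$ and a sequence $T\to\infty$ along which $\frac1T\int_0^T\sum_kU(x_k)\,dt\ge J_0+\eta$ and the boundary terms in (\ref{acc}) are bounded for $g=U$.
\item[(b)] $\bar J(u)\le J^*$.
\end{itemize}
\end{lemma}
\pf (a) Take $0<\eta<\bar J(u)-J_0$. The function $T\mapsto\int_0^T(\sum_kU(x_k)-J_0-\eta)\,dt$ is unbounded above. Hence there are arbitrarily large $T$ at which both it and its derivative are positive. At these times $\sum_kU(x_k(T))>J_0$, while each term is at most $U(cN)$. So each $U(x_k(T))$ is bounded. The claim follows because $U$ is monotone and $y^{-\gamma}$ is integrable at $0$.

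(b) Let $\lambda=(M^*)^{-\alpha}$. The function $W_k(\xi)-\lambda m_k\xi$ attains its maximum, say $\Lambda_k$, at $\xi=\theta_kM^*$. For $g(x)=U(x)-\lambda x-\Lambda_k$, every term of the sum in (\ref{acc}) is nonpositive. If $\bar J(u)>J^*$, then along the sequence in (a) we get $\int_0^T\sum_kU(x_k)\,dt\le T(\lambda cN+\sum_k\Lambda_k)+O(1)=TJ^*+O(1)$, a contradiction. \epf

Stochastic matrices are a standard tool for linear AIMD \cite{book,APZ}. They also govern the difference between two nonlinear trajectories. We write $\osc$ for the supremum minus the infimum.

\begin{lemma}\label{l:cyc}
Let $b_k=b$ for all $k$, and let the $a_k$ be arbitrary. The cyclic policy has a trajectory that repeats after each round, on which all users are cut at the same value $Z$ of $z_k$. When states are compared at corresponding congestion instants, this trajectory is Lyapunov stable and attracts all others. In particular, the value of the cyclic policy is $\sum_kW((a_kZ/p)^p)$ for every initial state.
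\end{lemma}
\pf One round defines a continuous map of the simplex $\{x\ge0:\sum_kx_k=cN\}$ into itself. By Brouwer's theorem it has a fixed point. The duration of a round is continuous and positive on the simplex, so it is at least some $t_*>0$. Hence $z_k\ge\beta t_*$ at the end of each round, and $z_k\ge\beta^2t_*$ at all times after the first round. On the periodic trajectory, each user is cut at $z_k=Z$, where $(1-\beta)Z$ is the period.

Compare two trajectories $z,\tilde z$ at corresponding congestion instants $t,\tilde t$, and put
\[
e_k=(t-z_k)-(\tilde t-\tilde z_k).
\]
This quantity changes only when user $k$ is cut. The two loads are equal, so the mean value theorem gives $\sum_k\pi_k(z_k-\tilde z_k)=0$. Here $\pi$ is the probability vector with $\pi_k$ proportional to $a_k^p\hat z_k^{p-1}$, for some $\hat z_k$ between $z_k$ and $\tilde z_k$. Therefore
\[
t-\tilde t=\sum_j\pi_je_j,\qquad \|z-\tilde z\|_\infty\le\osc e\le2\|z-\tilde z\|_\infty .
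\]
Cutting user $k$ replaces $e_k$ by $\beta e_k+(1-\beta)\sum_j\pi_je_j$. Thus $\osc e$ never increases, which proves stability.

After the first round, all the weights $\pi_j$ are at least some $\pi_*>0$. During a round, each $e_j$ is a convex combination of the values at the start of the round, with weight at least $\beta$ on its own starting value. So a round multiplies $e$ by a stochastic matrix whose entries are all at least $\pi_*\beta(1-\beta)$. It therefore multiplies $\osc e$ by at most
\begin{equation}\label{rate}
1-N\pi_*\beta(1-\beta)<1 .
\end{equation}
The states converge, and hence so do the time averages. \epf

For a homogeneous population, the next observation is contained in \cite{APZ}.

\begin{lemma}\label{l:rr}
Consider, under $u_{ind}$, a set of users with the same $(a,b)$. After a finite time they satisfy $\min z_k\ge\beta\max z_k$ and are cut in a fixed cyclic order.
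\end{lemma}
\pf Let $d=\min z_k-\beta\max z_k$, taken over this set. Between cuts, $d$ grows at rate $1-\beta$. Only a largest member of the set can be cut, and the new value of $d$ is then at least $\min(d,0)$. Hence eventually $d\ge0$, and $d>0$ just before each cut. From then on, a user who is cut falls strictly below all the others in the set. It is not cut again until each of them has been. \epf

\section{Index policy for identical users}\label{s:hom}

In this section $a_k=a$ and $b_k=b$. Put
\[
h=\frac{1-\beta}N,\qquad z_i^*=1-(i-1)h\quad(1\le i\le N),\qquad \xi_N=\frac{cN}{\sum_i(z_i^*)^p}.
\]
The rates $\xi_N(z_i^*)^p$ form the fixed point found in \cite{APZ}.

\subsection{Global stability}

\begin{theorem}\label{t:stab}
Suppose the users are identical and $\gamma\in[0,1)$. Under $u_{ind}$, from every initial state, the ordered rates at congestion instants converge to $(\xi_N(z_i^*)^p)_{i=1}^N$. The convergence is geometric, with ratio at most $1-b^2\beta(1-\beta)$ per $N$ cuts. Moreover, $J(u_{ind})=NW(\xi_N)$, and $J^*-J(u_{ind})$ is bounded in $N$.
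\end{theorem}
\pf By Lemma~\ref{l:rr}, the index policy eventually coincides with the cyclic policy, up to relabelling. Since $z_N^*=\beta+h$, cutting the largest coordinate of $z^*$ and adding $h$ to all coordinates permutes them cyclically. So the stated rates give the periodic trajectory of Lemma~\ref{l:cyc}.

Let $z_c$ be the value of $z$ that corresponds to the rate $c$. At congestion $\min z_k\le z_c\le\max z_k$, so eventually all coordinates lie in $[\beta z_c,z_c/\beta]$. We may thus take $\pi_*=b^2/N\le\beta^{2(p-1)}/N$ in (\ref{rate}).

Finally, $\frac1N\sum_i(z_i^*)^p$ is a Riemann sum for $m=\frac1{1-\beta}\int_\beta^1z^pdz$. Hence $\xi_N=c/m+O(1/N)$, while $J^*=NW(c/m)$. \epf

\subsection{Exact optimality}

The load falls below capacity after every cut, so comparison with $J^*$ cannot prove exact optimality. We have to bound how much of this unused capacity another policy can recover.

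\begin{theorem}\label{t:exact}
Suppose the users are identical and $\gamma\in[0,1)$. There is $N_0=N_0(\alpha,b,\gamma)$ such that, for all $N\ge N_0$, all $a,c>0$ and every initial state,
\[
J(u_{ind})=\max_{u\in{\cal U}_H}J(u)=\max_{u\in{\cal U}_H}\bar J(u)=NW(\xi_N).
\]
If $\gamma=0$ or $\alpha\ge2-\gamma$, one can take $N_0=1$.
\end{theorem}
\pf Rescaling the rates changes $U$ by an increasing affine map. After rescaling rates and time, we may assume that $\xi_N=1$ and $x_k=f(z_k)$, where $f(z)=z^p$. The capacity is then $C=\sum_if(z_i^*)\le N$.

Suppose that $\bar J(u)>NW(1)$ for some $u\in{\cal U}_H$. List its cuts one by one, at times $t_1\le t_2\le\cdots$, and put $t_0=0$. Just before cut $n$, let $z_1\ge\dots\ge z_N$ be the \emph{ordered} coordinates, $S$ their sum, and $\zeta$ the coordinate being cut. Put $d_i=z_i-z_{i+1}$. The dependence on $n$ is usually suppressed. For a quantity $g_n$ attached to the cuts, write
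\[
\av g=\frac hT\sum_{n:\,t_n<T}g_n .
\]
Let $T\to\infty$ along the sequence of Lemma~\ref{l:hor}(a), with $N$ fixed. We have $\tau(\zeta^p)=Nh\zeta$. Summing (\ref{acc}) over the users gives, for some $\eta>0$ and large $T$,
\begin{equation}\label{basic}
\av\zeta=1+o(1),\qquad \frac1T\int_0^TX\,dt=Nm\av{\zeta^{p+1}}+o(1),\qquad \av{\zeta U(\zeta^p)}\ge\eta .
\end{equation}

\smallskip\noindent\emph{Step 1: balance relations.}
Let $S^*=\sum_iz_i^*=\frac12(N(1+\beta)+1-\beta)$. The bounded quantity $(\sum_kz_k)^2-N\sum_kz_k^2$ is constant between cuts. At a cut it changes by $2(1-\beta)(S^*\zeta^2-\zeta S)$. Hence
\begin{equation}\label{quad}
\av{\zeta S}=S^*\av{\zeta^2}+o(1).
\end{equation}
For $\gamma=0$ and cuts made at congestion, this is the throughput invariance of \cite{AERT,ABTV}.

Let $j_i\ge0$ be the drop of the $i$th largest coordinate at a cut. That coordinate is bounded and grows at unit speed, and a cut moves only one user. Therefore
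\begin{equation}\label{drop}
\av{j_i}=h+o(1),\qquad \sum_{i=1}^Nj_i=(1-\beta)\zeta,\qquad j_i\le d_i\quad(i<N).
\end{equation}
Finally, let $g_1\ge\dots\ge g_N$ have mean $\bar g$. Summation by parts gives
\begin{equation}\label{abel}
\sum_ig_iz_i=\bar gS+\sum_{i<N}G_id_i,\qquad G_i:=\sum_{l\le i}(g_l-\bar g)\ge0 .
\end{equation}
The same identity holds for $z^*$, with $S^*$ and $h$ in place of $S$ and $d_i$.

\smallskip\noindent\emph{Step 2: the case $\gamma=0$.}
Here $S\le C=S^*$, so (\ref{quad}) gives $\av{\zeta(\zeta-1)}\le o(1)$. As $U(x)\le x-1$, this contradicts (\ref{basic}).

\smallskip\noindent\emph{Step 3: the case $\alpha\ge2-\gamma$.}
We show that no feasible policy cuts less often than $u_{ind}$. Suppose $l=qN+r$ cuts, with $0\le r<N$, are distributed so that user $k$ receives $l_k$ of them. By convexity,
\[
\sum_k\beta^{l_k}\ge\kappa_l:=\beta^q(N-r(1-\beta)),\qquad\text{and}\qquad\sum_{l\ge0}\kappa_l=S^*/h .
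\]
The growth acquired during $(t_{n-l-1},t_{n-l})$ is followed by $l$ cuts before cut $n$. Thus $S_n\ge\sum_{l<n}\kappa_l(t_{n-l}-t_{n-l-1})$. If $n(T)$ cuts occur before $T$, it follows that
\[
\av S\ge h\sum_{l<n(T)}\kappa_l\,t_{n(T)-l}/T .
\]
By (\ref{hard}) the times between cuts are bounded, so $t_{n(T)-l}/T\to1$ for each $l$. Fatou's lemma gives $\av S\ge S^*-o(1)$. Also $\av{d_i}\ge h-o(1)$ by (\ref{drop}).

Take $g_i=f'(z_i^*)$. Then (\ref{abel}) yields $\av{\sum_ig_iz_i}\ge\sum_ig_iz_i^*-o(1)$. On the other hand, convexity of $f$ and (\ref{hard}) give $\sum_ig_iz_i\le\sum_ig_iz_i^*$ at every cut. Hence $\av1\ge1-o(1)$.

The function $U$ is nonincreasing in $\alpha$. Comparing with $\alpha=2-\gamma=1+1/p$, we get $\zeta U(\zeta^p)\le p(\zeta-1)$. So $\av{\zeta U(\zeta^p)}\le o(1)$, which contradicts (\ref{basic}).

\smallskip\noindent\emph{Step 4: control of the cut levels.}
From now on $p>1$ and $\alpha$ is arbitrary. The constants in $O(\cdot)$, and $c_0>0$, depend only on $\alpha,b,\gamma$. Put
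\[
P=\av{\zeta(\zeta^p-1)},\qquad \psi(\zeta)=\zeta\bigl(\zeta^p-1-U(\zeta^p)\bigr),\qquad \chi={\bf 1}\{1/2\le\zeta\le2\}.
\]
By (\ref{basic}), the throughput of $u$ exceeds that of $u_{ind}$ by $NmP+o(1)$. We shall show that this excess is at most $O(P)$.

The function $x-1-U(x)$ has a positive second derivative and a minimum $0$ at $x=1$. Hence
\begin{equation}\label{psi}
\psi(\zeta)\ge c_0\bigl[\chi(\zeta-1)^2+(1-\chi)(\zeta+\zeta^{p+1})\bigr].
\end{equation}
By (\ref{basic}), $P\ge\eta+\av\psi$. In particular $\av\psi\le P$, and for large $T$ every $o(1)$ term can be absorbed in $O(P)$. If $g$ has $C^2$ norm $O(1)$ on $[1/2,2]$, then by (\ref{psi})
\[
\chi g(\zeta)=g(1)\zeta+\frac{g'(1)-g(1)}p\,\zeta(\zeta^p-1)+O(\psi(\zeta)).
\]
Consequently,
\begin{equation}\label{rule}
\av{\chi g(\zeta)}=g(1)+O(P).
\end{equation}
Similarly $\zeta^2-\zeta=\zeta(\zeta^p-1)/p+O(\psi)$, so $\av{\zeta^2-\zeta}=O(P)$.

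\smallskip\noindent\emph{Step 5: control of the whole state.}
For a function $g$ on $[\beta,1]$, define at each cut
\[
\ell(g)=\frac1N\sum_ig(z_i^*)(z_i-z_i^*),\qquad B=\frac1N\sum_iD(z_i,z_i^*),
\]
where $D(z,y)=f(z)-f(y)-f'(y)(z-y)$. The constraint (\ref{hard}) gives
\begin{equation}\label{breg}
0\le B\le-\ell(f').
\end{equation}
Since $p>1$, for $y\in[\beta,1]$ we have
\begin{equation}\label{D}
D(z,y)\ge c_0(z-y)^2\quad(0\le z\le2),\qquad D(z,y)\ge c_0z^p\quad(z\ge2).
\end{equation}
Thus $\ell(1)=O(\sqrt B+B)$. Also $|\ell(1)|=|S-S^*|/N\le1$, because $S,S^*\le N$ by Jensen's inequality. Together these give $\ell(1)^2=O(B)$.

By (\ref{quad}), $\av{\zeta\ell(1)}=(S^*/N)\av{\zeta^2-\zeta}+o(1)=O(P)$. Write $\chi=\zeta-(1-\chi)\zeta+\chi(1-\zeta)$ and apply (\ref{psi}) and the Cauchy--Schwarz inequality. We obtain
\[
\av{\chi\ell(1)}=O\bigl(P+\sqrt{P\av{\chi B}}\bigr).
\]
Now let $g$ be nondecreasing and $O(1)$. By (\ref{abel}),
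\[
\ell(g)=\bar g\,\ell(1)+\sum_{i<N}\frac{G_i}N(d_i-h),\qquad 0\le \frac{G_i}N=O(1).
\]
By (\ref{drop}),
\[
\av{\chi(d_i-h)}\ge h(1-\av\chi)-\av{(1-\chi)j_i}+o(1).
\]
The absolute values of these right-hand sides sum to $O(P)$. Indeed, $Nh<1$, $\av\chi=1+O(P)$ by (\ref{rule}), and $\sum_i(1-\chi)j_i\le(1-\chi)\zeta=O(\psi)$. Therefore
\begin{equation}\label{mono}
-\av{\chi\ell(g)}\le O\bigl(P+\sqrt{P\av{\chi B}}\bigr).
\end{equation}
Taking $g=f'$ and using (\ref{breg}), we find $\av{\chi B}=O(P)$.

Next let $g$ be any function with $C^1$ norm $O(1)$ on $[\beta,1]$. Then $Lf'-g$ is nondecreasing for some positive $L=O(1)$, and $\ell(g)\le-\ell(Lf'-g)$ by (\ref{breg}). Applying (\ref{mono}) to $Lf'-g$, we arrive at
\begin{equation}\label{state}
\av{\chi B}=O(P),\qquad \av{\chi\ell(g)}\le O(P).
\end{equation}

\smallskip\noindent\emph{Step 6: unused capacity.}
Let $X_n$ be the load just before cut $n$, and $z^+$ the state just after it. For $t>t_n$, let $\hat X_n(t)$ be the largest load of any state visited after cut $n$ and up to time $t$. For fixed $t$, the nonempty intervals $(\hat X_n(t),X_n)$ lie in $(X(t),C)$. They are disjoint, since $X_{n'}\le\hat X_n(t)$ whenever $n<n'$ and $t_{n'}<t$. Hence
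\[
C-X(t)\ge\sum_{n:\,t_n<t}\bigl(X_n-\hat X_n(t)\bigr)_+ .
\]
Later cuts can only lower the rates, so $\hat X_n(t_n+r)\le\sum_if(z_i^++r)$. Integrate over $[0,T+h]$, keeping only the cuts with $\chi=1$ and, for each of them, the times $0<r<h$. Since $X_n-\sum_if(z_i^+)=(1-b)\zeta^p$, we get from (\ref{basic})
\begin{equation}\label{slack}
C-Nm(1+P)\ge\Bigl\langle\chi\Bigl[(1-b)\zeta^p-h\sum_i\phi(z_i^+)\Bigr]\Bigr\rangle-o(1),
\end{equation}
where
\[
\phi(z)=\frac1{h^2}\int_0^h\bigl(f(z+r)-f(z)\bigr)dr=\int_0^1(1-r)f'(z+hr)\,dr .
\]
Uniformly in $N$, the function $\phi$ has $C^2$ norm $O(1)$ on $[\beta/2,2]$, and $\phi(z)=O(1+z^{p-1})$ for $z\ge0$. By (\ref{D}), it follows that $\phi(z)=\phi(y)+\phi'(y)(z-y)+O(D(z,y))$ for all $z\ge0$ and $y\in[\beta,1]$. Also $\sum_i\phi(z_i^+)=\sum_i\phi(z_i)-\phi(\zeta)+\phi(\beta\zeta)$. So the square bracket in (\ref{slack}) equals
\[
g_0(\zeta)-(1-\beta)\ell(\phi')+O(B),\qquad
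g_0(\zeta):=(1-b)\zeta^p+h\phi(\zeta)-h\phi(\beta\zeta)-h\sum_i\phi(z_i^*).
\]
By (\ref{rule}) and (\ref{state}), the right-hand side of (\ref{slack}) is at least $g_0(1)-O(P)$.

On the periodic trajectory of Theorem~\ref{t:stab}, we have $\zeta=1$ and $z=z^*$ at every cut, and the cuts are $h$ apart. Hence $g_0(1)$ is exactly its average unused capacity, that is, $g_0(1)=C-Nm$. Now (\ref{slack}) reads $NmP\le O(P)$. Since $P>0$, this is impossible once $N$ exceeds a constant depending only on $\alpha,b,\gamma$. \epf

\section{Index policy for non-homogeneous users}\label{s:het}

A \emph{class} consists of all users with a given pair $(a_k,b_k)$.

\subsection{The AIMD case with a bounded number of classes}

\begin{theorem}\label{t:multi}
Let $\gamma=0$. Fix $\alpha,c>0$, an integer $K$ and a compact set ${\cal Q}\subset(0,\infty)\times(0,1)$. There is a sequence $\varepsilon_N\to0$ with the following property. For any $N$ users in at most $K$ classes with parameters in ${\cal Q}$, and for any initial state,
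\[
|J_k(u_{ind})-W_k(\theta_kM^*)|\le\varepsilon_N,\qquad k=1,\dots,N .
\]
In particular, $0\le J^*-J(u_{ind})\le N\varepsilon_N$.
\end{theorem}

As in \cite{WW}, we pass to a fluid limit. We control it by an entropy, a device used for fluid models of queueing networks by Bramson \cite{B}. Here the entropy is that of the spacings between users of one class.

Call $x_k/\theta_k$ the \emph{level} of user $k$. It grows at speed $v_k=a_k/\theta_k$. Let $V$ bound these speeds on ${\cal Q}$. Let $M^N(t)$ be the largest level, so that a cut at time $t$ is made at level $M^N(t)$. The following facts hold after a finite time, with constants that depend only on $\alpha,c,K,{\cal Q}$.

\begin{itemize}
\item[(i)] \emph{$M^N(t)-Vt$ is nonincreasing, and $M^N$ lies between two positive constants.} The lower bound holds because $M^N\ge c/\max_k\theta_k$ at congestion. For the upper bound, some class has at least $N/K$ users. Its levels are bounded by Lemma~\ref{l:rr} and (\ref{hard}). This class is therefore cut at bounded intervals, and at those instants $M^N$ is one of its levels.

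\item[(ii)] \emph{After a cut of user $k$ at time $t$, the next cut comes $\theta_k(1-b_k)M^N(t)/\sum_la_l$ later.} This time is of exact order $1/N$, and $X=cN-O(1)$.

\item[(iii)] \emph{If user $k$ is cut at the levels $\mu_j$ during an interval $I$, and $\tau_j=(1-b_k)\mu_j/v_k$, then}
\[
\sum_j\tau_j=|I|+O(1),\qquad \int_Ix_k\,dt=m_k\theta_k\sum_j\tau_j\mu_j+O(1),
\]
\[
\int_IU(x_k)\,dt=\sum_j\tau_jW_k(\theta_k\mu_j)+O(1).
\]
This is (\ref{acc}), since by (i) a user who has been cut keeps a rate between two positive constants. In particular, each user is cut $O(1)$ times in a unit interval.
\end{itemize}
Sum the second relation in (iii) over $k$, and use (ii) and $cN=M^*\sum_km_k\theta_k$. This gives
\begin{equation}\label{level}
\inf_IM^N-O\Bigl(\frac1{|I|}+\frac1N\Bigr)\le M^*\le\sup_IM^N+O\Bigl(\frac1{|I|}+\frac1N\Bigr).
\end{equation}

\begin{lemma}\label{l:fluid}
Let $\delta_N$ be the supremum of $\limsup_T\frac1T\int_0^T|M^N-M^*|\,dt$ over all the populations and index trajectories in Theorem~\ref{t:multi}. Then $\delta_N\to0$.
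\end{lemma}
\pf \emph{Step 1: the fluid limit.}
Suppose the upper limit exceeds $\epsilon>0$ along a sequence of systems with $N\to\infty$. In each system there are arbitrarily large $s$ such that
\[
\int_s^{s+L}|M^N-M^*|\,dt\ge\epsilon L,\qquad L=1,\dots,N .
\]
Otherwise a half-line could be tiled by intervals of length at most $N$ on which the average is below $\epsilon$. Move the time origin to such an $s$, late enough for (i)--(iii) and Lemma~\ref{l:rr} to apply.

Index the classes by $i$, and let $N_i$ be their sizes. Pass to a subsequence along which the number of classes is constant and the class parameters, $M^*$ and $N_i/N$ converge. We keep the same symbols for the limiting parameters and put $\rho_i=\lim N_i/N$. By (i) and Helly's theorem, we may assume $M^N\to M$ pointwise on $[0,\infty)$. The limit satisfies (i). By monotonicity, $M^N(t_N)\to M(t)$ whenever $t_N\to t>0$ and $M$ is continuous at $t$. Moreover,
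\begin{equation}\label{bad}
\int_0^L|M-M^*|\,dt\ge\epsilon L,\qquad L=1,2,\dots
\end{equation}

Fix a class with $\rho_i>0$, and write $b,v,\rho$ for its parameters. Let $t_1<t_2<\cdots$ be its cut times after the origin, and put $\mu_j=M^N(t_j)$ and $q_j=vt_j-\mu_j$. The sequence $q_j$ is nondecreasing, because the largest level in the class grows at speed at most $v$. By Lemma~\ref{l:rr}, $\mu_{j+N_i}=b\mu_j+v(t_{j+N_i}-t_j)$. Equivalently,
\[
q_{j+N_i}=bq_j+(1-b)vt_j .
\]
Each user is cut at bounded intervals, so the monotone functions $\sigma\mapsto t_{\lceil\sigma N\rceil}$ and $\sigma\mapsto q_{\lceil\sigma N\rceil}$ are locally bounded, uniformly in $N$. Along a further subsequence they converge pointwise to nondecreasing functions $t(\sigma)$ and $q(\sigma)$.

By (ii), $t(\sigma)-c_1\sigma$ is nondecreasing for some $c_1>0$. Hence the image of Lebesgue measure under $t(\cdot)$ has a density $\varphi_i\le1/c_1$. In particular, $M$ is differentiable at $t(\sigma)$ for almost every $\sigma$. Passing to the limit, we have almost everywhere
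\begin{equation}\label{fl}
q(\sigma)=vt(\sigma)-M(t(\sigma)),\qquad q(\sigma+\rho)=bq(\sigma)+(1-b)vt(\sigma).
\end{equation}
Both sides of each identity are differentiable almost everywhere. Therefore, almost everywhere,
\begin{equation}\label{dfl}
q'(\sigma)=\bigl(v-M'(t(\sigma))\bigr)t'(\sigma),\qquad q'(\sigma+\rho)=bq'(\sigma)+(1-b)vt'(\sigma).
\end{equation}
Primes denote pointwise derivatives; absolute continuity is not assumed.

The times in (ii), summed over all cuts in $[0,L]$, add up to $L+O(1/N)$. By (iii), classes with $\rho_i=0$ contribute only $o(N)$ cuts. For any other class, dominated convergence in $\sigma$ gives $\frac1N\sum_{t_j\le L}\mu_j\to\int_0^LM\varphi_i\,dt$. Thus, with $A=\sum_i\rho_ia_i$,
\begin{equation}\label{flux}
\sum_{i:\,\rho_i>0}\theta_i(1-b_i)\varphi_i(t)=\frac A{M(t)}\qquad\text{for almost every }t .
\end{equation}

\smallskip\noindent\emph{Step 2: the entropy inequality.}
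For the class fixed above, put
\[
H(\sigma)=\int_\sigma^{\sigma+\rho}\ln q'(r)\,dr,\qquad\sigma\ge\rho .
\]
This function is bounded. Indeed, $q'\ge(1-b)vc_1$ almost everywhere on $(\rho,\infty)$ by (\ref{dfl}). In the other direction, $H$ is continuous and, by (\ref{fl}), $H(\sigma)\le q(\sigma+\rho)-q(\sigma)=(1-b)M(t(\sigma))$ almost everywhere.

Let $\Psi(r)=r+r_+^2/(2V)$. We use (\ref{dfl}), the concavity of the logarithm, and the inequality $-\ln(1-r)\ge r+r_+^2/2$ for $r<1$. For almost every $\sigma>\rho$, they give
\[
H'(\sigma)=\ln\frac{q'(\sigma+\rho)}{q'(\sigma)}\ge(1-b)\ln\frac{vt'(\sigma)}{q'(\sigma)}
=-(1-b)\ln\Bigl(1-\frac{M'(t(\sigma))}v\Bigr)\ge\frac{1-b}v\,\Psi\bigl(M'(t(\sigma))\bigr).
\]
The function $\Psi(M')$ is locally integrable, as $M$ has locally bounded variation and $M'\le V$. So the range $\sigma\le\rho$ makes a finite contribution to the integral of the last expression. Integrating in $\sigma$ and changing variables, we find
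\[
\sup_L\int_0^L\Psi(M')\varphi_i\,dt<\infty .
\]
Multiply by $\theta_i(1-b_i)$ and sum over the classes. By (\ref{flux}),
\[
\sup_L\int_0^L\Bigl(\frac{M'}M+\frac{(M'_+)^2}{2VM}\Bigr)dt<\infty .
\]
By (i), $\ln M$ is a linear function plus a nonincreasing one. Hence $\int_0^LM'/M\,dt\ge\ln(M(L)/M(0))$, which is bounded below. We conclude that $\int_0^\infty(M'_+)^2dt<\infty$.

For the same reason, $M(t)-M(s)\le\int_s^tM'_+$ for $s<t$. By the Cauchy--Schwarz inequality, the positive variation of $M$ on $[0,L]$ is $O(\sqrt L)$. Since $M$ is bounded, its total variation on $[0,L]$ is also $O(\sqrt L)$ as $L\to\infty$.

\smallskip\noindent\emph{Step 3: identification of the level.}
Let $I\subset[1,\infty)$ be a compact interval, and let $I'$ be $I$ extended by one unit at each end. Property (i) and pointwise convergence imply
\[
\limsup_N\sup_IM^N\le\sup_{I'}M,\qquad\liminf_N\inf_IM^N\ge\inf_{I'}M .
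\]
So (\ref{level}) gives $\sup_I|M-M^*|\le\osc_{I'}M+O(1/|I|)$. Sum this over consecutive intervals of a fixed length $l>2$, and use the bound on the variation. We get
\[
\limsup_{L\to\infty}\frac1L\int_0^L|M-M^*|\,dt=O(1/l).
\]
For large $l$ this contradicts (\ref{bad}). \epf

\par\noindent\textit{Proof of Theorem~\ref{t:multi}.}
By (i), for $0<r\le1$,
\[
|M^N(t)-M^*|\le Vr+\frac1r\int_{t-r}^{t+r}|M^N-M^*|\,ds .
\]
Sum this over the cuts of one user in $[0,T]$. Eventually there are $O(1)$ of them in each unit interval, so
\[
\limsup_T\frac1T\sum_j|\mu_j-M^*|=O(r+\delta_N/r).
\]
The functions $W_k$ are uniformly Lipschitz on the relevant range. Hence (iii) gives $|J_k(u_{ind})-W_k(\theta_kM^*)|=O(r+\delta_N/r)$. Optimizing over $r$, we may take $\varepsilon_N=O(\sqrt{\delta_N})$. Lemmas~\ref{l:fluid} and~\ref{l:hor}(b) complete the proof. \epf

\subsection{The G-AIMD case with an unbounded number of classes}

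The bound on the number of classes cannot be removed from Theorem~\ref{t:multi}. Users with slightly different growth coefficients can lock to a common period, and the faster ones then keep larger rates forever.

\begin{theorem}\label{t:neg}
Let $\gamma\in[0,1)$, $b\in(0,1)$ and $\alpha,c>0$. Take any $\epsilon>0$ with $p\epsilon(1+\epsilon)^p\le1-b$, and put
\[
a_k=1+\epsilon k/N,\qquad b_k=b,\qquad k=1,\dots,N .
\]
There is $\kappa>0$ such that, for all large $N$ and all initial states in a nonempty open set depending on $N$,
\[
J(u_{ind})\le\sup_{u\in{\cal U}_H}J(u)-\kappa N .
\]
\end{theorem}
\pf All the $\theta_k$ are equal, so the index policy cuts the user with the largest $a_kz_k$. Consider the periodic trajectory of Lemma~\ref{l:cyc}, on which $z_k\le Z$. Each cut removes a load of at least $(1-b)(Z/p)^p$. The load grows at a rate of at most $Np(1+\epsilon)^pZ^{p-1}/p^p$. Consecutive cuts are therefore separated by at least
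\[
\frac{(1-b)Z}{Np(1+\epsilon)^p}\ge\frac{\epsilon Z}N .
\]
Consider the instant when user $k$ is cut. For $j<k$, clearly $a_jz_j<a_kZ$. For $j>k$, user $j$ reaches $Z$ at least $(j-k)\epsilon Z/N=(a_j-a_k)Z$ later. As $a_j>1$,
\[
a_jz_j\le a_jZ\bigl(1-(a_j-a_k)\bigr)<a_kZ .
\]
Thus user $k$ is the unique choice of the index policy. These inequalities are strict, and the trajectory is stable by Lemma~\ref{l:cyc}. Take a point of the trajectory strictly between the cuts of users $N$ and $1$. From all initial states near it, the index and cyclic policies coincide forever.

For these states $J(u_{ind})=\sum_kW(\xi_k)$, where $\xi_k=(a_kZ/p)^p$. By (\ref{hard}), $m\sum_k\xi_k\le cN$. Since $W$ is increasing and strictly concave,
\begin{equation}\label{loss}
\limsup_{N\to\infty}\frac{J(u_{ind})}N\le\int_0^1W\Bigl(\frac cm\,\frac{(1+\epsilon r)^p}{\int_0^1(1+\epsilon s)^pds}\Bigr)dr<W(c/m).
\end{equation}

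It remains to find a feasible policy that approaches $W(c/m)$ per user. We group similar users, as is done in inventory problems with shared storage (see, e.g., \cite{A}). Split the users into blocks of consecutive indices, with sizes of order $\sqrt N$. Give a block of $n$ users the capacity $cn$. Make enough cuts at time $0$ to meet these capacities, and then run the cyclic policy in each block.

By Lemma~\ref{l:cyc}, the limiting thresholds $\xi_k$ in a block agree up to a factor $1+O(N^{-1/2})$. The average load $m\sum\xi_k$ of the block lies between $cn-\max\xi_k$ and $cn$. Hence $\xi_k=c/m+O(N^{-1/2})$ for all $k$, and the value per user tends to $W(c/m)$. Comparison with (\ref{loss}) proves the theorem. \epf

\section{Conclusion and future research}\label{s:conc}

For identical users with $\gamma\in[0,1)$, the index policy is globally stable, and it is exactly optimal beyond a finite number of users. For AIMD it stays asymptotically optimal with a bounded number of classes and parameters in a compact set. With $N$ classes it can fail to be so, for each $\gamma\in[0,1)$.

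Several questions are not settled here. We do not know whether $N_0=1$ works in Theorem~\ref{t:exact} when $0<\gamma<1$ and $\alpha<2-\gamma$. The proof of Theorem~\ref{t:multi} gives no rate for $\varepsilon_N$. It also uses, in (\ref{flux}), that the total growth rate is constant, so the case of finitely many classes with $\gamma>0$ remains open. Finally, we have not considered networks with several capacity constraints.

\begin{thebibliography}{99}

\bibitem{ABTV} E. Altman, D. Barman, B. Tuffin and M. Vojnovi\'c, ``Parallel TCP sockets: Simple model, throughput and validation,'' Microsoft Research Technical Report MSR-TR-2005-130, 2005.

\bibitem{AERT} E. Altman, R. El Azouzi, D. Ros and B. Tuffin, ``Loss strategies for competing AIMD flows,'' \emph{Computer Networks}, vol.~50, pp.~1799--1815, 2006.

\bibitem{A} S. Anily, ``Multi-item replenishment and storage problem (MIRSP): Heuristics and bounds,'' \emph{Operations Research}, vol.~39, pp.~233--243, 1991.

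\bibitem{APZ} K. Avrachenkov, A. Piunovskiy and Y. Zhang, ``Impulsive control for G-AIMD dynamics with relaxed and hard constraints,'' in \emph{Proc. IEEE CDC}, pp.~880--887, 2018; arXiv:1803.07127.

\bibitem{B} M. Bramson, ``Convergence to equilibria for fluid models of FIFO queueing networks,'' \emph{Queueing Systems}, vol.~22, pp.~5--45, 1996.

\bibitem{book} M. Corless, C. King, R. Shorten and F. Wirth, \emph{AIMD Dynamics and Distributed Resource Allocation}, SIAM, 2016.

\bibitem{MW} J. Mo and J. Walrand, ``Fair end-to-end window-based congestion control,'' \emph{IEEE/ACM Trans. Networking}, vol.~8, pp.~556--567, 2000.

\bibitem{NM} J. Ni\~no-Mora, ``Markovian restless bandits and index policies: A review,'' arXiv:2601.13045.

\bibitem{V} I. M. Verloop, ``Asymptotically optimal priority policies for indexable and nonindexable restless bandits,'' \emph{Ann. Appl. Probab.}, vol.~26, pp.~1947--1995, 2016.

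\bibitem{WW} R. R. Weber and G. Weiss, ``On an index policy for restless bandits,'' \emph{J. Appl. Probab.}, vol.~27, pp.~637--648, 1990.

\bibitem{W} P. Whittle, ``Restless bandits: Activity allocation in a changing world,'' \emph{J. Appl. Probab.}, vol.~25A, pp.~287--298, 1988.

\end{thebibliography}

\end{document}
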